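# SHARP RATES AND ASYMPTOTIC EXPANSIONS FOR THE LIKELIHOOD RATIO TEST IN A MIXTURE FORWARD–INCUBATION-TIME EPIDEMIC MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang et al. (2024) found the limiting null distribution of the likelihood ratio test (LRT) of exponentiality in the mixture forward–incubation-time model, assuming one shape parameter and linearly independent scores. We allow any number of shape parameters, drop the independence between the scores of the two components, and study the error of the limit. In their setting, with additional smoothness, the null distribution has a uniform expansion to every order in powers of $n^{-1}$. For the Weibull family the error has exact order $n^{-1}$. The bound $O(n^{-1})$ holds in every dimension when the scores are linearly independent. Otherwise an explicit term of order $n^{-1/2}$ can appear, as it does for the generalized Gamma family. We also show that the unrestricted Weibull and Gamma statistics are infinite for every sample, and we determine exactly which bounds on the shape parameter restore the limit.

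## 1. Introduction

Quarantine rules depend on the incubation period of a disease, but dates of infection are rarely known. For COVID-19, Qin et al. (2020) worked instead with the time $T$ from a traveller's departure from Wuhan to the first symptoms. This is a full incubation period for a person infected on departure, and a forward recurrence time for a person infected earlier. If the incubation period has density $f$, survival function $S$ and mean $\mu$, their model for $T$ is
$$h(t;\theta,p)=pf(t;\theta)+(1-p)g(t;\theta),\qquad g=S/\mu,\quad 0\le p\le1.\tag{1.1}$$
We take $\theta=(\lambda,\alpha)$ with $\alpha\in\mathbb R^d$ and $f(t;\lambda,\alpha_0)=\lambda e^{-\lambda t}$.

Deng et al. (2021) developed likelihood inference for identifiable parameters. At $\alpha=\alpha_0$, however, $f=g$ and $p$ drops out. Testing this hypothesis is therefore a problem of the type studied by Davies (1977, 1987). For $d=1$, Theorem 2 of Wang et al. (2024) shows that the LRT statistic converges to the supremum of a chi-square process. Their condition C4 requires the rate score and the shape scores of $f$ and $g$ to be linearly independent. All our references to that paper concern its arXiv version.

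General limit theorems for such problems are due to Liu and Shao (2003) and Ekvall et al. (2026), and Tuvaandorj (2026) treats bootstrap consistency. These limit theorems give no rate. Expansions in powers of $n^{-1}$ are classical for regular models (Chandra and Ghosh, 1979), and Elkantassi et al. (2023) study refinements for a boundary parameter. We know of no such result that covers maximization over an unidentified weight.

We strengthen the theorem of Wang et al. in three ways.

1. For every $d$, and without C4, we obtain the limit together with its $n^{-1/2}$ correction.
2. Under the $d$-dimensional form of C4, we prove that the error is $O(n^{-1})$. For $d=1$ we expand it to every order. Both rates, $n^{-1/2}$ and $n^{-1}$, are attained by standard families.
3. For the Weibull and Gamma families, we give a necessary and sufficient condition on the shape bound for the limit to hold. Some bound is needed: condition C1 of Wang et al. fails for these two examples, and so does the conclusion.

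Our smoothness and moment assumptions are stronger than theirs. We verify them for every family considered.

Unbounded mixture likelihoods are well known (Kiefer and Wolfowitz, 1956). A related divergence at the largest event time occurs in cure models (Wang, Liu, Balakrishnan and Xu, 2026). The closest result to our third contribution is that of Tanaka and Takemura (2006), who prove consistency in location–scale mixtures with scales at least $\exp(-n^a)$, $0<a<1$. For model (1.1) we locate the threshold and find the transition across it.

Section 2 describes the scores, Section 3 states the results on the test, and Section 4 discusses what remains open. The conditions and proofs are in the supplementary material.

## 2. Structure of the Scores

Choose the time unit so that the true null value is $\theta_0=(1,\alpha_0)$. Expectations, inner products and norms of functions refer to the density $e^{-t}$. The Laguerre polynomials $L_0=1,\ L_1=1-t,\ L_2,\ldots$ form an orthonormal basis, and $L_1$ is the score for $\lambda$.

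Let $\mathcal H=\{1,t\}^\perp$. Define the backward shift $B$ on $\mathcal H$ by $BL_2=0$ and $BL_k=L_{k-1}$ for $k\ge3$. Let $s_p$ be the vector of efficient scores, that is, the projection of $\partial_\alpha\log h(t;\theta_0,p)$ on $\mathcal H$. Let $V_p$ be the span of its entries, and put
$$V=V_1,\qquad W=V+BV,\qquad r=\dim W-d.$$

**Theorem 1.** *Assume conditions M1 and M2 of Section S1.*

*(a) For every $p\in[0,1]$, $s_p=\{I-(1-p)B\}s_1$ and $\dim V_p=d$. If $p_1\ne p_2$, then $V_{p_1}+V_{p_2}=W$.*

*(b) We have $r=0$ if and only if the span of $1$, $t$ and the shape scores of $f$ is closed under differentiation. For $d=1$, this means that the shape score has the form $c_0+c_1t+c_2t^2$ or $c_0+c_1t+c_2e^{at}$.*

Thus mixing never makes the information for $\theta$ singular. Condition C4 is the case $r=d=1$, and its analogue in higher dimensions is $r=d$.

## 3. Testing for an Exponential Incubation Distribution

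### 3.1 Likelihood Ratio Test

For independent observations $t_1,\ldots,t_n$, let $\ell_n(\theta,p)=\sum_i\log h(t_i;\theta,p)$. Given a parameter set $\Theta_n$, the statistic for $H_0:\alpha=\alpha_0$ is
$$R_n=2\Big\{\sup_{\theta\in\Theta_n,\ 0\le p\le1}\ell_n(\theta,p)-\sup_{\theta\in\Theta_n,\ \alpha=\alpha_0}\ell_n(\theta,1)\Big\}.$$

### 3.2 Null Distribution of Likelihood Ratio Test

Let $\mathbb G$ be the centered Gaussian process on $L^2(e^{-t}dt)$ with covariance $\operatorname{Cov}\{u_1(T),u_2(T)\}$. On $W$ it has the form $\langle G,\cdot\rangle$, where $G$ is standard normal in $W$. With $\Pi_p$ the projection on $V_p$, define
$$R=\max_{0\le p\le1}\|\Pi_pG\|^2,\qquad F(x)=P(R\le x),$$
and let $\mathcal M$ be the set of maximizing $p$. For $r=d=1$, $R$ is the limit of Wang et al. Comparison with $\|\Pi_1G\|^2$ shows that $R\sim\chi^2_d$ if and only if $r=0$.

Let $\mathcal I_p$ be the information matrix for $\theta$ at $(\theta_0,p)$. Put
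$$v_p=\mathcal I_p^{-1}\mathbb G(\partial_\theta\log h),\qquad C_p=v_p^\top\,\mathbb G\{(\partial_\theta^2h/h)^\perp\}\,v_p,$$
where $\perp$ denotes the entrywise residual after projection on the scores $\partial_\theta\log h$ at $(\theta_0,p)$. Finally, define
$$D(x)=\tfrac12F'(x)\,E\Big(\max_{p\in\mathcal M}C_p-\min_{p\in\mathcal M}C_p\ \Big|\ R=x\Big)\ \ge0,$$
with the conditional expectation computed in polar coordinates.

**Theorem 2.** *Assume $H_0$ and conditions M1–M3. Let $\delta_n=\sup_x|P(R_n\le x)-F(x)|$.*

*(a) For all $d$ and $r$, $\delta_n=O(n^{-1/2})$. For each $x>0$,*
$$P(R_n\le x)=F(x)-n^{-1/2}D(x)+o(n^{-1/2}).$$
*If $r\ge2$, then $D\equiv0$.*

*(b) If $r=d$, then $\delta_n=O(n^{-1})$.*

*(c) If $r=d=1$, there are bounded functions $Q_1,Q_2,\ldots$, smooth on $(0,\infty)$ and not depending on $\Theta_n$, such that for every $k$,*
$$\sup_{x\ge0}\Big|P(R_n\le x)-F(x)-\sum_{j=1}^kn^{-j}Q_j(x)\Big|=O(n^{-k-1}).\tag{3.1}$$

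By (a), an error of order $n^{-1/2}$ always inflates the type I error. In case (c), replacing a quantile $x$ of $F$ by $x-Q_1(x)/\{nF'(x)\}$ reduces the size error to $O(n^{-2})$.

The next theorem shows that the rates cannot be improved.

**Theorem 3.** *Let $\Theta_n$ be a fixed compact set of positive parameters with $\theta_0$ in its interior. Then M1–M3 hold for the following families.*

*(a) For the Weibull family $S=\exp\{-(\lambda t)^\alpha\}$ and the Gamma family $f\propto t^{\alpha-1}e^{-\lambda t}$, we have $r=d=1$. In the Weibull case $Q_1\not\equiv0$, so $\delta_n\asymp n^{-1}$.*

*(b) For the Marshall–Olkin family $S=\alpha e^{-\lambda t}/\{1-(1-\alpha)e^{-\lambda t}\}$, we have $d=1$, $r=0$ and*
$$D(x)=\frac{4}{3\sqrt5\,\pi}\,x^{1/2}e^{-x/2}.$$
*Hence $\delta_n\asymp n^{-1/2}$.*

*(c) For the generalized Gamma family $f\propto t^{\alpha_1-1}\exp\{-(\lambda t)^{\alpha_2}\}$, we have $d=2$, $r=1$ and $D(x)>0$ for every $x>0$. Hence $\delta_n\asymp n^{-1/2}$.*

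The ordinary $\chi_1^2$ limit in (b) is thus approached more slowly than the nonstandard limit in (a). Part (a) is consistent with the Weibull simulations of Wang et al., where the sizes at nominal level 10% were 10.6%, 10.2%, 10.1% and 10.1% for $n=100,200,500,1000$.

### 3.3 Admissible Range of the Shape Parameter

For the Weibull or Gamma family, take $\Theta_n=\{\lambda>0,\ 0<\alpha\le A_n\}$ with $A_n\ge2$. Set $\beta_n=A_n$ in the Weibull case and $\beta_n=A_n^{1/2}$ in the Gamma case, and let
$$z_n=e\beta_n^{1/n}-\log n.$$

**Theorem 4.** *(a) If $\alpha$ is unrestricted, then $R_n=\infty$ for every sample.*

*(b) Under $H_0$, for each $x>0$,*
$$P(R_n\le x)=\{1-\exp(-e^{-z_n})\}F(x)+o(1).$$
*Hence $R_n\to R$ in distribution if and only if $z_n\to-\infty$.*

*(c) If $\limsup e\beta_n^{1/n}/\log n<1$, then (3.1) holds under $H_0$ for every $k$.*

At the Wuhan sample size $n=1211$, the Weibull threshold $(\log n/e)^n$ is about $10^{505}$. A numerical search will not reach such values, so (a) does not conflict with the published simulations.

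## 4. Discussion

The cancellation of odd-order terms rests on a parity argument familiar from regular models (Chandra and Ghosh, 1979). Maximization over $p$ destroys smoothness, and the cancellation fails when different weights give the same first-order fit with different curvatures. The function $D$ measures this effect.

Three questions remain. We have not computed the $Q_j$ in closed form. We prove $Q_1\not\equiv0$ only for the Weibull family. When $r<d$ and $D\equiv0$, we show that the pointwise error is $o(n^{-1/2})$ but do not find its exact order.

# Supplementary Material

Below, $C$ denotes a constant that may change from line to line.

## S1. Regularity Conditions

**M1.** There is a ball about $\theta_0$, contained in every $\Theta_n$, on which $f$ and $g$ are positive and infinitely differentiable in $\theta$. The supremum over this ball of the absolute value of each derivative of $\log f$ and $\log g$ has all moments. At $\theta_0$ these derivatives are continuously differentiable in $t>0$. The integrals $\int_t^\infty f$, $t\ge0$, and $\int_0^\infty g$ can be differentiated three times under the integral sign at $\theta_0$.

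**M2.** The information matrix of $f$ at $\theta_0$ is nonsingular.

**M3.** For all $\delta,K>0$,
$$P\Big\{\sup_{\theta\in\Theta_n,\ |\theta-\theta_0|\ge\delta,\ p}\ell_n(\theta,p)\ge\ell_n(\theta_0,1)\Big\}=O(n^{-K}).$$

Lemma 3 gives a simple sufficient condition for M3.

## S2. Proof of Theorem 1

**For (a).** Define $\mathcal Ku(t)=\int_0^\infty u(t+y)e^{-y}dy$. This operator is bounded, because $\|u(\cdot+y)\|\le e^{y/2}\|u\|$. If $u$ is a score of $f$, the corresponding score of $g=S/\mu$ is $\mathcal Ku$ plus a constant.

The generating function
$$\sum_{k\ge0} b^kL_k(t)=(1-b)^{-1}e^{-tb/(1-b)}\tag{S.1}$$
is an eigenfunction of $\mathcal K$ with eigenvalue $1-b$. Hence $\mathcal KL_0=L_0$ and $\mathcal KL_k=L_k-L_{k-1}$ for $k\ge1$. So $\mathcal K$ acts as $I-B$ modulo $\operatorname{span}(1,t)$, which gives the formula for $s_p$.

If $u=qBu$ with $0\le q\le1$, the Laguerre coefficients of $u$ are nondecreasing in modulus, so $u=0$. With M2, this gives $\dim V_p=d$. For $p_1\ne p_2$, both $s_1$ and $Bs_1$ are linear combinations of $s_{p_1}$ and $s_{p_2}$, so $V_{p_1}+V_{p_2}=W$.

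**For (b).** We have $r=0$ exactly when the stated span $\mathcal V$ is $\mathcal K$-invariant. The identity $(\mathcal Ku)'=\mathcal Ku-u$ shows that $\mathcal K$ is injective. If $\mathcal V$ is invariant, then $\mathcal K\mathcal V=\mathcal V$, and the same identity shows that $\mathcal V$ is closed under differentiation. Conversely, a finite-dimensional space closed under differentiation is translation invariant, and hence $\mathcal K$-invariant. For $d=1$, solving $u'=au+c+c't$ gives the two forms. ∎

## S3. Proof of Theorem 2

### S3.1 Two preliminary lemmas

Write $l=\log h$. Its derivatives in $\theta$ are polynomials in the ratios $\partial^\nu h/h$, and each ratio is a convex combination of $\partial^\nu f/f$ and $\partial^\nu g/g$. The moment bounds of M1 therefore hold for $l$, with the supremum also taken over $p$. At $\theta_0$ the weights are $p$ and $1-p$, so the derivatives of $l$ are polynomials in $p$ whose coefficients are functions of $t$.

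Fix a large integer $K$. Let $\mathcal E$ be the span of the centered coefficient functions for derivatives of orders $1,\ldots,3K+3$. This Euclidean space contains $L_1$ and $W$. Define $\bar\xi\in\mathcal E$ by $\langle\bar\xi,u\rangle=n^{-1}\sum_iu(t_i)$ for $u\in\mathcal E$.

**Lemma 1.** *With probability $1-O(n^{-K})$,*
$$|R_n-n\max_p\Psi(p,\bar\xi)|\le n^{-K},\qquad\text{where }\ \Psi(p,y)=U_p(y)^\top H(p,y)U_p(y).$$
*Here $U_p(y)$ and $H(p,y)$ are nonrandom and smooth for $p\in[0,1]$ and $y$ near $0$ in $\mathcal E$. They satisfy*
$$U_p=pU_1+(1-p)U_0,\qquad U_p(y)=\langle y,s_p\rangle+O(|y|^2),\qquad H(p,0)=\{\operatorname{Var}(s_p)\}^{-1}.$$

*Proof.* The Taylor polynomial of degree $3K+3$ of $n^{-1}\{\ell_n(\theta_0+v,p)-\ell_n(\theta_0,1)\}$ is $\mathcal P(v,p,\bar\xi)$, where
$$2\mathcal P(v,p,y)=2\langle y,\partial_vl\rangle-v^\top\mathcal I_pv+\langle y,\partial_v^2l\rangle+\tfrac13E\partial_v^3l+\cdots.\tag{S.2}$$
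Here $\partial_v$ is the directional derivative at $\theta_0$, and the omitted terms have degree at least four in $(v,y)$. By Theorem 1, $\mathcal I_p$ is positive definite uniformly in $p$.

By Rosenthal's and Markov's inequalities, with probability $1-O(n^{-K})$ we have $|\bar\xi|\le n^{-2/5}$ and a Taylor remainder of at most $C|v|^{3K+4}$. On a small fixed ball, both the normalized likelihood and $\mathcal P$ are then at most $C|v||\bar\xi|-|v|^2/C$. Together with M3, this places the full and null maximizers in $|v|\le Cn^{-2/5}$. Replacing the likelihood by $\mathcal P$ on that ball therefore changes $R_n$ by $o(n^{-K})$.

For small $y$, $\mathcal P$ is strictly concave on a small ball. Its full maximizer $\hat v(p,y)$ and null maximizer $\tilde v(y)$ are smooth by the implicit function theorem. Put $\Psi=2\{\mathcal P(\hat v)-\mathcal P(\tilde v)\}$, and write the gradient at $\tilde v$ as $(0,U_p)$. For every $\lambda$,
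$$\partial_\alpha l=p\,\partial_\alpha\log f+(1-p)\,\partial_\alpha\log g\quad\text{at }\alpha=\alpha_0,$$
so $U_p$ is affine in $p$. Its linear part follows from (S.2).

Let $A(s)$ be minus the Hessian of $\mathcal P$ at $\tilde v+s(\hat v-\tilde v)$. Set $\bar A=\int_0^1A(s)ds$ and $\tilde A=2\int_0^1sA(s)ds$. Then
$$(0,U_p)=\bar A(\hat v-\tilde v),\qquad \Psi=(\hat v-\tilde v)^\top\tilde A(\hat v-\tilde v).$$
Take $H$ to be the $\alpha$-block of $\bar A^{-1}\tilde A\bar A^{-1}$. ∎

The next lemma follows the method of Bhattacharya and Ghosh (1978). Let $\phi$ be the standard normal density on $\mathcal E$, and let $\epsilon=n^{-1/2}$.

**Lemma 2.** *Let $\Gamma(y)=y+\Gamma_2(y)+O(|y|^3)$ be a smooth map near $0$ in $\mathcal E$, with $\Gamma_2$ quadratic. The law of $\sqrt n\,\Gamma(\bar\xi)$ is within $O(n^{-K})$ in total variation of a signed density*
$$\psi_\epsilon(z)=\phi(z)\Big\{1+\sum_{j=1}^{2K}\epsilon^j\pi_j(z)\Big\},$$
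*where the $\pi_j$ are polynomials with $\pi_j(-z)=(-1)^j\pi_j(z)$. The polynomial $\pi_2$ has degree at most six, and its part of degree six is $\Lambda^2/2$, where*
$$\Lambda(z)=\tfrac16E\{z(T)^3\}+\langle z,\Gamma_2(z)\rangle.$$

*Proof.* We use Theorem 19.5 of Bhattacharya and Ranga Rao (1976). It applies to i.i.d. standardized vectors with all moments, some convolution power of whose law has a nonzero absolutely continuous part. It states that the Edgeworth expansion of their normalized sum is valid in total variation to every order.

Let $\xi_1,\ldots,\xi_m$ be an orthonormal basis of $\mathcal E$. The derivatives $\xi_i'$ are linearly independent, since $\mathcal E$ contains no nonzero constant. Hence $\det\{\xi_i'(t_j)\}\ne0$ at some $(t_1,\ldots,t_m)$. Near that point the map to $\sum_j\xi(t_j)$ is a diffeomorphism, so the $m$-fold convolution has an absolutely continuous part. This proves the case $\Gamma(y)=y$.

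In general, substitute $y=\Gamma^{-1}(\epsilon z)/\epsilon=z-\epsilon\Gamma_2(z)+\cdots$ and expand in $\epsilon$ on $|z|\le\log n$. The transformed density, including its Jacobian, is invariant under $(\epsilon,z)\mapsto(-\epsilon,-z)$, which gives the parity. The factor $\phi(y)/\phi(z)=\exp\{\epsilon\langle z,\Gamma_2(z)\rangle+O(\epsilon^2|z|^4)\}$, multiplied by the usual Edgeworth polynomials, gives the part of degree six. ∎

### S3.2 Proof of Theorem 2

Write $z=(u,w)$ with $u\in W$ and $w\perp W$. For $\epsilon=\pm n^{-1/2}$, define
$$N_\epsilon(z)=|\epsilon|^{-1}\max_p\Psi\{p,\Gamma^{-1}(\epsilon z)\}^{1/2},\qquad J_\epsilon(c)=\int_{N_\epsilon\le c}\psi_\epsilon(z)\,dz.$$
Integrals are truncated to $|z|\le C\log n$. Any region within $|z|>\log n$ contributes less than every power of $n^{-1}$.

By the lemmas, $P(R_n^{1/2}\le c)$ lies between the two values $J_\epsilon(c\pm n^{-K/2})\pm O(n^{-K})$. The uniform approximations below are Lipschitz in $c$ and $K$ is arbitrary, so it suffices to expand $J_\epsilon$. We may assume $0<c\le\log n$, since beyond this range the probability and its approximations vary by $O(n^{-K})$.

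The function $N_0(u)=\max_p\|\Pi_pu\|$ is a norm on $W$. We use polar coordinates $u=\rho\omega$ with $N_0(\omega)=1$. Then $du=\rho^{d+r-1}d\rho\,\sigma(d\omega)$ for a finite symmetric measure $\sigma$.

**For (a).** Take $\Gamma(y)=y$. Since $\Psi^{1/2}=|H^{1/2}U_p|$,
$$|N_\epsilon(z)-N_0(u)|\le C\epsilon|z|^2.\tag{S.3}$$
On the shell $j-1\le|z|<j$, the sets $\{N_\epsilon\le c\}$ and $\{N_0\le c\}$ therefore differ by volume at most $C\epsilon j^C$. Summing against the Gaussian weight gives $\delta_n=O(\epsilon)$.

Now fix $c=x^{1/2}$; a perturbation of $c$ by $o(\epsilon)$ does not affect the argument. Let $\Psi_3$ be the cubic part of $\Psi$ in $y$. The set $\mathcal M$ depends only on $\omega$. For fixed $(\omega,w)$, Danskin's formula for the derivative of a maximum gives
$$N_\epsilon^2=\rho^2+\epsilon\max_{p\in\mathcal M}\Psi_3\{p,(c\omega,w)\}+o(\epsilon),$$
uniformly for $\rho-c=O(\epsilon)$. Integrate first in $\rho$, then in $(\omega,w)$ by dominated convergence, using (S.3). The odd polynomial $\pi_1$ contributes nothing on the symmetric set $\{N_0\le c\}$. Thus
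$$J_\epsilon(c)=F(x)-\epsilon F'(x)E\Big\{\max_{\mathcal M}\Psi_3(p,Y)\ \Big|\ R=x\Big\}+o(\epsilon),$$
where $Y$ represents $\mathbb G$ on $\mathcal E$. Replacing $Y$ by $-Y$ shows that this conditional expectation is half that of $\max_{\mathcal M}\Psi_3-\min_{\mathcal M}\Psi_3$.

By (S.2),
$$\Psi_3(p,y)=\big[\langle y,\partial_v^2l\rangle+\tfrac13E\partial_v^3l\big]_{v=\mathcal I_p^{-1}\langle y,\partial_\theta l\rangle}-\Psi_3^0(y),\tag{S.4}$$
where $\Psi_3^0$ is the same expression for the null model. At $y=Y$, put $a_p=\partial_{v_p}h/h$ and $b_p=\partial_{v_p}^2h/h$. Then $\partial_v^2l=b_p-a_p^2$ and $E\partial_v^3l=-3Ea_pb_p+2Ea_p^3$, where $E$ integrates over $T$ only. Since $C_p=\mathbb G(b_p)-Ea_pb_p$,
$$\Psi_3(p,Y)=C_p-\mathbb G(a_p^2)+\tfrac23Ea_p^3-\Psi_3^0(Y),\qquad a_p=\Pi_pG+\mathbb G(L_1)L_1.$$
The convex function $N_0^2$ is almost surely differentiable at $G$, and its gradient equals $2\Pi_pG$ for every $p\in\mathcal M$. Hence $a_p$ is constant on $\mathcal M$, and the formula for $D$ follows.

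If $\mathcal M$ contains $p_1\ne p_2$, the common residual $G-\Pi_{p_1}G$ is orthogonal to $V_{p_1}+V_{p_2}=W$. Then $G\in\bigcup_pV_p$. This union is a smooth image of $[0,1]\times\mathbb R^d$, so it is a null set in $W$ when $r\ge2$. In that case $D\equiv0$.

**For (b).** The entries of $s_0$ and $s_1$ now form a basis of $W$. Let $\Gamma$ leave $w$ unchanged and replace the $W$-component by the $u$ that satisfies $\langle u,s_j\rangle=U_j(y)$ for $j=0,1$. Then $U_p=\langle u,s_p\rangle$ for all $p$.

Let $\mathcal S$ be the set of unit vectors in $\bigcup_pV_p$. An element $s=a^\top s_p$ of $\mathcal S$ has coordinates $((1-p)a,pa)$, so $a$ and $p$ are Lipschitz functions of $s$. By Cauchy–Schwarz, $(U^\top HU)^{1/2}=\max_a a^\top U/(a^\top H^{-1}a)^{1/2}$. With $\zeta=\epsilon z$, this gives
$$N_\epsilon(z)=\max_{s\in\mathcal S}\ \langle s,u\rangle\{1+\langle m(s),\zeta\rangle+O(|\zeta|^2)\},\tag{S.5}$$
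where $m$ is even and Lipschitz.

For almost every $u$, the maximizer $\hat s(u)$ of $\langle s,u\rangle$ over $\mathcal S$ is unique, and $\hat s(-u)=-\hat s(u)$. It need not be stable under perturbation, so we control the maximum through second differences. For an orthonormal basis $(\mathbf e_j)$ of $W$, let
$$\Omega(u,\delta)=\sum_j\{N_0(u+\delta\mathbf e_j)+N_0(u-\delta\mathbf e_j)-2N_0(u)\}.$$
Each summand is nonnegative, nondecreasing in $\delta$, and at most $2\delta$. Bounding one of its first two terms from below using $s$, and the other using $\hat s$, gives
$$\langle s,u\rangle-N_0(u)+\delta|s-\hat s|_\infty\le\Omega(u,\delta),\qquad s\in\mathcal S.\tag{S.6}$$

For $\delta\le1$, moving the second differences onto the normal density $\phi_W$ of $W$ gives $\int\Omega(u,2\delta)\phi_W(u)du\le C\delta^2$. By homogeneity, $\Omega(\omega,\delta)\le\Omega(\rho\omega,2\delta)$ for $1\le\rho\le2$. Therefore
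$$\int\Omega(\omega,\delta)\,\sigma(d\omega)\le C\delta^2.\tag{S.7}$$

For small $\zeta$ we have $1+\langle m(\hat s),\zeta\rangle\ge1/2$, so
$$\langle s,\omega\rangle\{1+\langle m(s),\zeta\rangle\}-\{1+\langle m(\hat s),\zeta\rangle\}\le\tfrac12\{\langle s,\omega\rangle-1+C|\zeta||s-\hat s|_\infty\}.$$
The left side vanishes at $s=\hat s$. Hence (S.5) and (S.6) give
$$N_\epsilon(\rho\omega,w)=\rho\big[1+\langle m(\hat s),\zeta\rangle+O\{|\zeta|^2+\Omega(\omega,C|\zeta|)\}\big].$$

Put $b=1+c+|w|$. On each ray, the event $N_\epsilon\le c$ holds for $\rho\le c/2$ and fails for $\rho\ge2c$. In between, $|\zeta|\le C\epsilon b$. The event therefore lies between the intervals $[0,\rho_-]$ and $[0,\rho_+]$, where
$$\rho_\pm=c-\epsilon c\,\langle m(\hat s),(c\omega,w)\rangle\pm Cc\{\epsilon^2b^2+\Omega(\omega,C\epsilon b)\}.$$
Integrate $\psi_\epsilon$ along the rays. Both terms of order $\epsilon$, from this shift and from $\pi_1$, are odd in $(\omega,w)$ and integrate to zero. By (S.7), the remainder is at most $C\epsilon^2\{1+\int b^Ce^{-b^2/C}dw\}$. This is $O(\epsilon^2)$ uniformly in $c$.

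**For (c).** Now $W$ is a plane, and we use the angular coordinate of Wang et al. Let $\mathbf e(\vartheta)$ be the unit vector at angle $\vartheta$ from $s_0$. As $p$ runs over $[0,1]$, the angle $\vartheta$ of $s_p$ runs diffeomorphically over $[0,\Delta]$, where $0<\Delta<\pi$.

Let $Z_p=U_pH(p,\cdot)^{1/2}$ be the signed root. Let $\Gamma$ keep $w$, and define $u$ by
$$\langle u,\mathbf e(0)\rangle=Z_0(y),\qquad\langle u,\mathbf e(\Delta)\rangle=Z_1(y).$$
Because $U_p$ is affine in $p$, we can write $Z_p=\langle u,\mathbf e(\vartheta,\zeta)\rangle$ with $\zeta=\Gamma(y)$. The vector $\mathbf e(\vartheta,\zeta)$ is smooth, and equals $\mathbf e(\vartheta)$ when $\zeta=0$ or $\vartheta\in\{0,\Delta\}$. Extend it smoothly to the circle, with $\mathbf e(\vartheta,0)=\mathbf e(\vartheta)$ and $\mathbf e(\vartheta+\pi,\zeta)=-\mathbf e(\vartheta,\zeta)$.

Put $\mathcal T=[0,\Delta]\cup[\pi,\pi+\Delta]$ and $s_*=\sin(\Delta/2)$, so that $N_0(u)\ge s_*|u|$. The event $N_\epsilon\le c$ is $u\in c\mathcal A_\eta$, where $\eta=(\eta_0,\eta')=(\epsilon c,\epsilon w)$ and
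$$\mathcal A_\eta=\big\{v:\ |v|\le2/s_*,\ \langle v,\mathbf e(\vartheta,(\eta_0v,\eta'))\rangle\le1\text{ for all }\vartheta\in\mathcal T\big\}.$$
Thus
$$J_\epsilon(c)=c^2\int\!\!\int_{\mathcal A_{(\epsilon c,\epsilon w)}}\psi_\epsilon(cv,w)\,dv\,dw.\tag{S.8}$$

We next describe $\mathcal A_\eta$ for small $\eta$. For $v=\rho\,\mathbf e(\varphi)$, only constraints with $\cos(\varphi-\vartheta)\ge s_*/4$ can be violated. By the implicit function theorem, each of them reads $\rho\le\varrho(\vartheta,\varphi,\eta)$ with $\varrho$ smooth. Moreover, $\varrho=\sec(\varphi-\vartheta)$ if $\eta=0$ or $\vartheta\in\partial\mathcal T$. Hence $\varrho$ is strictly convex in $\vartheta$, with a smooth minimizer $\vartheta^*(\varphi,\eta)$ satisfying $\vartheta^*(\varphi,0)=\varphi$. The radial function of $\mathcal A_\eta$ is therefore
$$\varrho(\vartheta^*,\varphi,\eta)\quad\text{if }\vartheta^*\in\mathcal T,\qquad\qquad \sec\{\operatorname{dist}(\varphi,\partial\mathcal T)\}\quad\text{otherwise}.$$

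The four angles separating these cases are smooth in $\eta$. The second expression does not involve $\eta$ and is smooth near those angles. It follows that $\eta\mapsto\int_{\mathcal A_\eta}\chi$ is smooth for smooth $\chi$, with $j$th derivatives bounded by $C\|\chi\|_{C^j}$. Also, $\mathcal A_\eta$ and $\mathcal A_0$ differ only within $O(|\eta|)$ of the unit circle. Multiplying $\chi$ by a cutoff gives the following.

> (∗) For $j\ge1$ and small $\eta$, the $C^j$ norm may be taken over any fixed annulus around the unit circle.

On $1/2\le|v|\le2$, each $v$-derivative of $\phi(cv,w)\pi_j(cv,w)$ is at most $Cb^Ce^{-b^2/C}$, where $b=1+c+|w|$ and $\pi_0=1$. Taylor expansion in $\eta$ in (S.8) now gives
$$J_\epsilon(c)=\sum_{j=0}^{2k+1}\epsilon^jq_j(c)+O(\epsilon^{2k+2}),$$
uniformly in $c$ and for both signs of $\epsilon$. Here $q_0(c)=F(c^2)$, $q_j(0)=0$ and $|q_j'(c)|\le Ce^{-c^2/C}$.

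Finally, $N_{-\epsilon}(-z)=N_\epsilon(z)$ and $\psi_{-\epsilon}(-z)=\psi_\epsilon(z)$. So $J_{-\epsilon}=J_\epsilon$, and the odd coefficients vanish. Set $Q_j(x)=q_{2j}(x^{1/2})$. These functions do not involve $\Theta_n$, and by uniqueness of asymptotic expansions they do not depend on $K$. ∎

## S4. Proof of Theorem 3

We first record a version of the argument of Wald (1949).

**Lemma 3.** *Let a family of subprobability densities $h$ be indexed by a compact metric space. Suppose that $h(t)$ is continuous in the index for each $t$, that $th(t)\le C$, and that no member equals $e^{-t}$ almost everywhere. Then the probability that some member has likelihood at least that of $e^{-t}$ is exponentially small in $n$.*

*Proof.* Each member satisfies $\int h^{1/2}e^{-t/2}dt<1$. By dominated convergence, it has a neighborhood $O$ with $\int(\sup_Oh)^{1/2}e^{-t/2}dt<1$. Apply Markov's inequality to the square root of the likelihood ratio, and take a finite cover. ∎

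In model (1.1), $tg(t)\le1$ by Markov's inequality. If $h=e^{-t}$, then $-pS'+(1-p)S/\mu=e^{-t}$. Together with $S(\infty)=0$ and $S(0)=1$, this forces $S=e^{-t}$. In each of the four families, $tf$ is bounded on compact parameter sets, and $f=e^{-t}$ only at $\theta_0$. So Lemma 3 gives M3.

Near $\theta_0$, every derivative of $\log f$ is at most $C(1+t)^C(1+|\log t|)^C$ in modulus. Also, $\int_t^\infty y^kf(y)dy\le C_kt^kS(t)$ for $t\ge1$. The derivatives of $\log S$ therefore grow at most polynomially, and M1 follows.

Up to constants, the Weibull, Gamma and Marshall–Olkin shape scores are $\log t-t\log t$, $\log t$ and $-2e^{-t}$. The generalized Gamma scores are $\log t$ and $-t\log t$. This gives M2, and Theorem 1(b) gives the values of $r$ in (a) and (b).

**For (a).** We keep the notation of the proof of Theorem 2(c). Let $y_*=\mathbf e(\Delta)-\mathbf e(0)$. We first show that $\Lambda(y_*)\ne0$ implies $q_2\not\equiv0$.

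From (S.8),
$$q_2(c)=c^2\int_{\mathcal A_0}\!\int\phi(cv,w)\pi_2(cv,w)\,dw\,dv+\tilde q(c),$$
where $\tilde q$ collects the terms containing a derivative in $\eta$. Both terms are entire functions of $c$. Put $c=i\tau$ and let $\tau\to\infty$. By (∗), $\tilde q(i\tau)=O(e^{(1+\delta)\tau^2/2})$ for every $\delta>0$. By Lemma 2, the first term is
$$\frac{\tau^8}{4\pi}\int_{\mathcal A_0}e^{\tau^2|v|^2/2}\{\Lambda(v,0)^2+O(\tau^{-2})\}\,dv.$$
The maximum of $|v|$ on $\mathcal A_0$ is $1/s_*>1$, attained only at two multiples of $y_*$. If $\Lambda(y_*)\ne0$, this term is $\exp[\tau^2\{s_*^{-2}+o(1)\}/2]$ and dominates $\tilde q$. The entire function $q_2$ then cannot vanish identically on $(0,\infty)$.

It remains to compute $\Lambda(y_*)$ for the Weibull family. Let $m=\log t+\gamma-1$, where $\gamma$ is Euler's constant. Take $\alpha=1+\delta$. Choose $\lambda$ so that $(\lambda t)^\alpha=te^{\delta m}$ when $p=1$, and $(\lambda t)^\alpha=te^{\delta(m-1)}$ when $p=0$. At $\delta=0$, the log densities $l_1$ and $l_0$ along these paths satisfy
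$$l_1'=1+m(1-t),\qquad l_1''=-1-tm^2,$$
$$l_0'=t-1-tm,\qquad l_0''=\text{const}-t(m-1)^2.$$
Both first derivatives are orthogonal to $1$ and $t$, so $l_j'=s_j$.

Put $\sigma_j=\|s_j\|$ and $\kappa=1-\cos\Delta$. At $y_*$, the linear parts of $Z_1$ and $Z_0$ are $\kappa$ and $-\kappa$. Their quadratic parts are thus $\Psi_3(1,y_*)/(2\kappa)$ and $-\Psi_3(0,y_*)/(2\kappa)$. The difference of these is $\langle y_*,\Gamma_2(y_*)\rangle$. Formula (S.4) is invariant under reparametrization, and $\Psi_3^0(y_*)=0$ because $y_*\perp L_1$. Hence
$$6\Lambda(y_*)=Ey_*^3+3\kappa\Big\langle y_*,\frac{l_1''}{\sigma_1^2}+\frac{l_0''}{\sigma_0^2}\Big\rangle+\kappa^2\Big(\frac{El_1'''}{\sigma_1^3}-\frac{El_0'''}{\sigma_0^3}\Big).\tag{S.9}$$

The moment $E(T^a\log^bT)$ is the $b$th derivative of the gamma function at $a+1$. This gives $\sigma_1^2=\pi^2/6$, $\sigma_0^2=\pi^2/3-3$ and $\langle s_0,s_1\rangle=\pi^2/6-1$. To five decimals, $\kappa=0.06601$ and
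$$\begin{aligned}
(Es_1^3,\ Es_1^2s_0,\ Es_1s_0^2,\ Es_0^3)&=-(5.06138,\ 2.01233,\ 0.96328,\ 0.51012),\\
(\langle s_1,l_1''\rangle,\ \langle s_0,l_1''\rangle,\ El_1''')&=(0.88575,\ 0.48164,\ 2.40411),\\
(\langle s_1,l_0''\rangle,\ \langle s_0,l_0''\rangle,\ El_0''')&=(-0.40411,\ -0.09810,\ 0.80441).
\end{aligned}$$
The three terms in (S.9) are $-0.087$, $-0.115$ and $-0.017$, each to within $0.001$. So $\Lambda(y_*)<0$.

**For (b).** Let $\chi_j=je^{-(j-1)t}-1$ and $\delta=1-\alpha$. At $\lambda=1$, we have $S=(1-\delta)\sum_{j\ge1}\delta^{j-1}e^{-jt}$. Thus $h$ is a signed mixture of exponential densities with rates $1,2,\ldots$

The quantity $C_p$ is invariant under reparametrization. For each $p$, use as shape parameter the weight $\eta=\delta(1+p)/2+O(\delta^2)$ of rate 2. Then
$$e^th=1+\eta\chi_2+k(p)\eta^2\chi_3+O(\eta^3),\qquad k(p)=\frac{4(1+2p)}{3(1+p)^2}.$$
The function $k$ decreases from $4/3$ to $1$. Since $\lambda$ only rescales time, $\partial_\eta^2h$ is the only derivative of order at most two that depends on $p$.

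By (S.1), the projections of $\chi_2$ and $\chi_3$ on $\mathcal H$ have squared norms $1/12$ and $16/45$, and inner product $1/6$. Hence $\|\chi_3^\perp\|^2=1/45$, and the squared $\eta$-component of $v_p$ is $12R$. Since $\mathcal M=[0,1]$,
$$\max_pC_p-\min_pC_p=8R\,|\mathbb G(\chi_3^\perp)|.$$
The last factor is independent of $R\sim\chi_1^2$ and has mean $\{2/(45\pi)\}^{1/2}$. This gives the stated $D$.

**For (c).** We work modulo $\operatorname{span}(1,t)$. Let $u=\log t-t\log t$ and $E_1(t)=\int_t^\infty y^{-1}e^{-y}dy$. Using $B=I-\mathcal K$, we find
$$Bu=\log t,\qquad B^2u=-e^tE_1(t).$$
So $V=\operatorname{span}(u,Bu)$. Since $e^tE_1(t)\sim1/t$ at infinity, $B^2u\notin V$ and $r=1$. As $t\to0$, each of $u$, $Bu$ and $B^2u$ equals $\log t+O(1)$.

The vectors
$$G=c\{I-(1-p_1)B\}\{I-(1-p_2)B\}u,\qquad c\ne0,\quad 0<p_1<p_2<1,$$
form an open cone in $W$. Such a vector lies in $V_{p_1}\cap V_{p_2}$, so $p_1,p_2\in\mathcal M$. It equals $c'\log t+O(1)$ as $t\to0$, where $c'=cp_1p_2\ne0$.

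The derivatives of $\log g$ are bounded near $t=0$. If $\eta$ is the $\alpha_1$-component of $v_p$, then
$$a_p=p\eta\log t+O(1),\qquad b_p=p\eta^2\log^2t+O(|\log t|).$$
Thus $p\eta=c'$ at $p_1$ and $p_2$, and
$$b_{p_1}-b_{p_2}\sim c'^2(p_1^{-1}-p_2^{-1})\log^2t.$$
This function is not in $W+\operatorname{span}(1,t)$. Given $G$ and $\mathbb G(L_1)$, the difference $C_{p_1}-C_{p_2}$ is therefore a nondegenerate normal variable. The cone has positive probability given $R=x$, so $D(x)>0$. ∎

## S5. Proof of Theorem 4

Put $(\tau,\beta)=(1/\lambda,\alpha)$ for the Weibull family and $(\tau,\beta)=(\alpha/\lambda,\alpha^{1/2})$ for the Gamma family. Let $y=\log(t/\tau)$. For $\beta\ge4$,
$$tf(t)\le2\beta e^{-\beta|y|},\qquad\tau f(\tau)\ge\beta/3,\qquad\tau e^{-1/\beta}\le\mu\le\tau.\tag{S.10}$$
In the Weibull case, use $tf=\beta\exp(\beta y-e^{\beta y})$ and Jensen's inequality. In the Gamma case, use Stirling's bounds and $\beta^2(e^y-1-y)\ge\beta|y|-1$. The latter follows from $\sup_y\{sy-(e^y-1-y)\}\le s^2$ at $s=\pm1/\beta$.

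Integrating (S.10) bounds $S$ for $y\ge0$, and $1-S$ for $y\le0$, by $2e^{-\beta|y|}$. Hence
$$\tau h(t)\le3e^{-\beta y_+/2}\max(1,\beta e^{-\beta|y|/4}).\tag{S.11}$$
Write $t_{(n)}$ and $\bar t$ for the sample maximum and mean.

**For (a).** Take $\tau=t_{(n)}$ and $p=1/2$, and let $\beta\to\infty$. Every $g(t_i)\ge S(\tau)/\tau$ stays bounded away from zero, since $S(\tau)$ equals $1/e$ or tends to $1/2$. Meanwhile $f(t_{(n)})\to\infty$. The null maximum, $-n\log\bar t-n$, is finite.

For (b) and (c), we divide the range of $\beta$ into three parts. Let $a\ge4$ be a constant, chosen below. All exceptional events in these three steps have probability $O(n^{-K})$ for every $K$.

*Range I: $\beta\le a$.* Add the boundary points $\lambda\in\{0,\infty\}$ and $\alpha=0$. The function $th$ is bounded, and for each $t$ it extends continuously to this compact set. The extension is zero, except in the Gamma case at $\alpha=0$ and $0<\lambda<\infty$, where $h=(1-p)\lambda E_1(\lambda t)$. For the Weibull limit at $\alpha=0$, note that $tf\le\alpha/e$ and $tg\le(\alpha/2\pi)^{1/2}$. No boundary value equals $e^{-t}$, so Lemma 3 gives M3 on this range.

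*Range II: $a<\beta\le\exp(n^{1/4})$.* By the Dvoretzky–Kiefer–Wolfowitz inequality, we may assume that every interval of length $s$ contains at most $ns+n^{2/3}$ of the $\log t_i$. The maximum in (S.11) exceeds one only when $|y|<4\log\beta/\beta$. Its total contribution to $\ell_n$ is thus at most
$$(8n\log\beta/\beta+n^{2/3})\log\beta\le Cn.$$
Hence, for an absolute constant $C_0$,
$$n^{-1}\ell_n\le C_0-\log\tau-\frac{\beta}{2n}\sum_i(\log t_i-\log\tau)_+.$$
We may also assume that a fixed fraction $c_0>0$ of the $\log t_i$ exceed $C_0+3$, and that $\bar t<3$. Choose $a\ge2/c_0$. Then $\ell_n\le-3n<-n\bar t=\ell_n(\theta_0,1)$ throughout this range.

*Range III: $\exp(n^{1/4})<\beta\le\beta_n$, if nonempty.* By a union bound, we may assume that all gaps between the $\log t_i$ exceed $2\exp(-n^{1/4}/2)$. Then at most one observation has $|y_i|\le\beta^{-1/2}$, and it satisfies $\tau h\le2\beta$. All the others satisfy $\tau h\le e^{1/\beta}$. If $y_{(n)}>\beta^{-1/2}$, then (S.11) also gives $\tau h(t_{(n)})\le e^{-ny_{(n)}}$. Since
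$$\ell_n=-n\log t_{(n)}+ny_{(n)}+\sum_i\log\{\tau h(t_i)\},$$
in all cases $\ell_n\le\log\beta_n-n\log t_{(n)}+C$.

Conversely, take $\tau=t_{(n)}$, $\beta=\beta_n$ and $p=1/n$. Then $\tau h(t_{(n)})\ge\beta_n/(3n)$, and every other observation has $\tau h\ge(1-1/n)(1-2e^{-\sqrt\beta})$. Therefore
$$\sup_{\rm III}\ell_n=\log\beta_n-n\log t_{(n)}+O(\log n).\tag{S.12}$$

**For (b).** Let $R_n'$ be the statistic with $\alpha\le2$. Theorem 2 applies to it, by Range I. Passing to a subsequence, assume that $z_n\to z\in[-\infty,\infty]$ and that Range III is either always empty or never empty.

If it is empty, then $z=-\infty$ and $P(R_n=R_n')\to1$, which gives the claim. Otherwise, with probability tending to one, $R_n=\max(R_n',R_n'')$, where by (S.12)
$$R_n''=2n\log\frac{\log n+z_n}{\log n+X_n}+O(\log n),\qquad X_n=\frac{t_{(n)}}{\bar t}-\log n.$$
Here $X_n=t_{(n)}-\log n+o_p(1)$ converges to the Gumbel law with distribution function $\exp(-e^{-s})$. Up to events of vanishing probability, $R_n''\le x$ is thus equivalent to $X_n>z_n$.

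It remains to check that $X_n$ and $R_n'$ are asymptotically independent. Given $t_{(n)}\le\log n+s$, the observations are i.i.d. truncated exponential variables. By Cauchy–Schwarz, truncation shifts the mean of each element of $\mathcal E$ by $o(n^{-1/2})$. By Lindeberg's theorem, $\sqrt n\,\bar\xi$ keeps its normal limit, and by Lemma 1, $R_n'$ keeps the limit $F$. This proves (b).

**For (c).** Choose $c<c'<1$ such that $e\beta_n^{1/n}\le c\log n$ for large $n$. We have
$$P(t_{(n)}<c'\log n)\le\exp(-n^{1-c'}).$$
Outside this event, (S.12) gives
$$n^{-1}\sup_{\rm III}\ell_n\le-1-\log(c'/c)+o(1).$$
This is below $-\bar t$ except with exponentially small probability. Together with Ranges I and II, this proves M3, and Theorem 2(c) applies. ∎
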